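# The unique optimal coupling of chemotactic sensing and secretion for a diffusing cue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chemotactic cells can share information about targets by writing it into a chemical cue that they also follow. Kato and Kobayashi interpreted this process as distributed reinforcement learning and paired different sensing laws with different rules of cue production. Their pairs are optimal in the limit in which the cue does not diffuse. Here we determine which local rules are exactly optimal when it does. We classify all analytic couplings whose steady states solve a Kullback–Leibler control problem in every environment. If the cue diffuses faster than the cells, only one of them is always stable, up to an affine change of the reward. In this coupling, cells sense the cue logarithmically and secrete it at a rate equal to the reward divided by the cue concentration, while the cue decays spontaneously. Using a Lyapunov function, we prove that it learns the optimal policy on every connected graph, from every initial state and for all rate constants. A population of $N$ agents falls short of the optimal reward by an amount of exact order $1/N$. The corresponding Keller–Segel system has global smooth solutions in one and two dimensions, all of which converge to the optimum.

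## I. Introduction

Cell populations perform searches that no single cell could. Amoebae find their way through mazes by reshaping an attractant field [1], and neutrophils recruit one another to wounds through a secreted signal [2]. The information that guides these cells is stored in an extracellular chemical. Such a memory can be shared because it diffuses, but diffusion also alters what has been written into it.

Normative theories identify the cue with a value function. Pezzotta *et al.* [3] showed that optimal search for an absorbing target leads to the Keller–Segel equations [4] with logarithmic sensing. They described learning by adding a source at the target, driven by the cumulative number of arrivals. Kato and Kobayashi [5] asked how memoryless agents should produce the cue, given the way they sense it. From reinforcement learning they derived two answers, the log-exp and lin-lin couplings, and they found numerically that mismatched pairs perform worse. Subsequent studies have treated density-dependent rewards [6] and foraging trails [7], where several equilibria can coexist.

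Two problems are left open by this theory. The first is whether exact optimality is compatible with diffusion. In Ref. [5], diffusion perturbs the Bellman equation. The resulting error bound is proportional to the diffusion coefficient and inversely proportional to the smallest cell density, so it weakens as the cells accumulate. The guarantee in Ref. [6] also requires weak diffusion. For real cells, however, the cue usually spreads much faster than the cells move.

The second problem is whether the optimum is reached. The convergence analysis in Ref. [5] concerns an approximation of the lin-lin model with separated time scales, and it assumes that the trajectory stays in a prescribed set. For the standard logarithmic Keller–Segel system, Winkler and Yokota [8] proved convergence in a homogeneous environment under a smallness condition on the chemotactic response.

In this study, we solve both problems for Keller–Segel-type rules. We first show that diffusion removes the freedom to choose the sensing law. With fast diffusion, optimality and stability leave a single coupling, which is neither of those in Ref. [5] (Theorem 1). We then prove that this coupling learns the exact optimum, without smallness conditions or a separation of time scales (Theorem 2). Finally, we determine the loss caused by a finite number of agents (Theorem 3) and extend global learning to the continuous model (Theorem 4). The proofs are given in the Appendices.

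## II. Model

### A. Agents coupled through a diffusing cue

Let $\mathcal S$ be the vertex set of a finite connected graph with at least two vertices. We write $j\sim i$ for neighbors and
$$\Delta f_i=\sum_{j\sim i}(f_j-f_i).$$
The reward, or exogenous cue, is a function $r:\mathcal S\to[0,\infty)$ that is not identically zero. The endogenous cue has concentration $Z_i>0$. The agents have density $\mu_i\ge0$, whose total mass $M>0$ measures the secretion capacity of the population. An *environment* consists of the graph, $r$ and $M$.

A *coupling* is a pair of functions $(S,g)$. An agent at $i$ jumps to a neighbor $j$ at rate $q_{ij}=aS(Z_i,Z_j)$. It produces cue at the net rate $g(r_i,Z_i)$ per unit mass, and negative $g$ represents degradation. A large population then obeys
$$
\dot\mu_i=\sum_{j\sim i}(\mu_jq_{ji}-\mu_iq_{ij}),\tag{1a}
$$
$$
\dot Z_i=D\Delta Z_i-\kappa Z_i+\mu_i\,g(r_i,Z_i).\tag{1b}
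$$
Here $a>0$ is the intrinsic motility, $D>0$ is the diffusion rate of the cue, and $\kappa\ge0$ is its decay rate. We put $\theta=a/D$. We assume that $S>0$ and $g$ are real-analytic and that $\partial_rg>0$, so that a higher reward increases net production.

This class contains the kinetics of both continuous limits in Ref. [5]. They have $\kappa=0$, $0<\gamma<1$, and
$$
\begin{aligned}
\text{log-exp:}&\quad S(z,z')=(z'/z)^\gamma, & g&\propto e^{\beta r}z^\gamma-z,\\
\text{lin-lin:}&\quad S(z,z')=e^{\gamma(z'-z)}, & g&\propto\beta r-(1-\gamma)z.
\end{aligned}
$$

### B. Efficient policies and consistent couplings

A *policy* $q$ assigns a positive jump rate to each directed edge. Its control penalty at $i$ is the Kullback–Leibler rate relative to intrinsic motion,
$$
P_i(q)=\sum_{j\sim i}\ell(q_{ij}|a),\qquad \ell(u|v)=u\log\frac uv-u+v\ge0 .
$$
For $\beta>0$, the regularized reward is $r_i-P_i(q)/\beta$. We call $q$ *efficient* if it is optimal for some $\beta>0$ and some discount rate $\rho\ge0$. For $\rho>0$, this means that $q$ maximizes the expected discounted regularized reward from every vertex. For $\rho=0$, it means that $q$ maximizes the long-run average.

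By the theory of linearly solvable control [9], reviewed in Appendix A, $q$ is optimal for $(\beta,\rho)$ exactly when
$$
q_{ij}=a\frac{Y_j}{Y_i},\qquad a\frac{\Delta Y_i}{Y_i}+\beta r_i-\rho\log Y_i=\lambda\quad(i\in\mathcal S)\tag{2}
$$
for some positive $Y$ and some constant $\lambda$.

We call a coupling *consistent* if it has the following two properties.

- **(C1)** Every steady state, in every environment, has an efficient policy.
- **(C2)** For every $r_0>0$, some environment with $r\equiv r_0$ has a steady state.

Condition (C1) allows $\beta$ and $\rho$ to depend on the environment and on the steady state. A coupling that violates it therefore cannot be rescued by retuning the objective. Condition (C2) excludes rules under which the cue cannot settle.

We call a coupling *stable* if no steady state, in any environment, has a Jacobian eigenvalue with positive real part.

### C. Classification of the optimal couplings

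**Theorem 1.** *Fix $a,D>0$ and $\kappa\ge0$.*

*(i) Every consistent coupling has the form*
$$
S(z,z')=\frac{z'+K}{z+K},\qquad g(r,z)=\frac{b_0+b_1r-b_2\log(z+K)}{z+K},\tag{3}
$$
*where $b_1>0$, $b_2\ge0$, $K\ge0$ and $\kappa K=0$. Conversely, every such coupling satisfies (C1).*

*(ii) Suppose that $D>a$. A coupling is consistent and stable if and only if $\kappa>0$ and*
$$
S(z,z')=\frac{z'}z,\qquad g(r,z)=\frac{b_0+b_1r}{z},\qquad b_0\ge0,\ b_1>0 .\tag{4}
$$

The proof is in Appendix B. The log-exp and lin-lin couplings satisfy (C2) but are not of the form (3). For every $D>0$, each of them therefore has a steady state whose policy is optimal for no control weight and no discount rate.

We refer to (4) as the *log-inv coupling*. After renaming $b_0+b_1r$ as $r$, it reads
$$
q_{ij}=a\frac{Z_j}{Z_i},\qquad \dot Z_i=D\Delta Z_i-\kappa Z_i+\frac{r_i\mu_i}{Z_i}.\tag{5}
$$
Its form has a simple explanation. Under logarithmic sensing, the steady density is $\mu=cZ^2$ for a constant $c$. Division by $Z$ then turns the production term into $crZ$, and the stationary diffusion equation becomes the Bellman equation (2). The feedback on secretion corrects for the uneven sampling of the environment, and diffusion performs the Bellman backup.

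### D. Continuous limit

On a lattice of vanishing spacing, with $a$ and $D$ scaled diffusively, the dynamics formally become
$$
\begin{aligned}
\partial_t\mu&=a\nabla^2\mu-2a\nabla\cdot(\mu\nabla\log Z),\\
\partial_tZ&=D\nabla^2Z-\kappa Z+r\mu/Z .
\end{aligned}\tag{6}
$$
This is a Keller–Segel system with logarithmic sensitivity and self-inhibited production. A policy is now a drift $v$ in $dX=v\,dt+\sqrt{2a}\,dW$, reflected at the walls. Its penalty is $P=|v|^2/4a$.

## III. Learning under the log-inv coupling

Throughout this section, $a$, $D$ and $\kappa$ are arbitrary positive numbers.

### A. Global convergence in arbitrary mazes

The largest eigenvalue of $D\Delta-\kappa+c\,\mathrm{diag}(r)$ increases strictly from $-\kappa$ to $\infty$ as $c$ increases from $0$. By the Perron–Frobenius theorem, there is therefore a unique pair $c>0$, $\zeta>0$ with
$$
D\Delta\zeta-\kappa\zeta+cr\zeta=0,\qquad c\sum_i\zeta_i^2=M .\tag{7}
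$$
We write $\langle\cdot\rangle_q$ for the average under the stationary law of a policy $q$.

**Theorem 2.** *In every environment, every solution of (1a), (5) with $\mu(0)\ge0$ and $Z(0)>0$ exists for all time and converges exponentially to $(c\zeta^2,\zeta)$. The limiting policy $q^*_{ij}=a\zeta_j/\zeta_i$ is the unique maximizer of*
$$
\frac{\langle r\rangle_q}{\theta\kappa+\langle P(q)\rangle_q}.\tag{8}
$$
*It is also the unique maximizer of the long-run regularized reward for $\beta=\theta c$, and the maximal value is $J^*=\kappa/c$.*

The objective (8) is the reward per unit of expenditure. Its only parameter is the basal cost $\theta\kappa=\kappa a/D$, which does not depend on the environment. The corresponding control weight $\beta$ does depend on the environment, and the population finds it through the overall level of the cue.

The theorem allows any number of competing targets, so the population never remains locked into a suboptimal distribution among them. Dead ends do not trap it either. Wherever $r_i=0$, Eq. (7) gives $\Delta\zeta_i>0$, so every local maximum of the limiting cue lies at a rewarded vertex.

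The proof, in Appendix C, rests on the function
$$
F=\sum_i\zeta_iZ_i\,G(h_i),\qquad h_i=\frac{\mu_i}{cZ_i^2},\tag{9}
$$
where
$$
G(h)=\frac{h^{(1-\theta)/2}-\theta}{\theta-1}\quad(\theta\ne1),\qquad G(h)=-1-\tfrac12\log h\quad(\theta=1).
$$
Integrals of products of powers of $\mu$ and $Z$ were used for the logarithmic Keller–Segel system by Winkler [10] and by Lankeit and Winkler [11]. Weighting by a principal eigenfunction is the idea behind the general relative entropy method [12]. With the particular exponents in (9), the terms arising from cue diffusion and cell motion combine into a Bregman divergence on each edge. Hence $F$ decreases for every ratio $a/D$ and every reward.

### B. Dependence on the number of agents

We next divide the capacity $M$ among $N$ agents. Each agent jumps with the rates in (5). The cue follows (5), with $\mu_i$ equal to $M/N$ times the number of agents at $i$. Let $J_N(T)$ be the expected regularized reward per agent for $\beta=\theta c$, averaged over $[0,T]$.

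**Theorem 3.** *There are $C_1,C_2,N_0>0$, depending only on the environment and on $a,D,\kappa$, such that for all $N\ge N_0$ and all initial states,*
$$
\frac{C_1}N\le\liminf_{T\to\infty}\bigl(J^*-J_N(T)\bigr)\le\limsup_{T\to\infty}\bigl(J^*-J_N(T)\bigr)\le\frac{C_2}N .
$$

Thus many weak secretors outperform fewer strong ones with the same total capacity, and the exact optimum is attained only in the collective limit. The proof is in Appendix D. Errors of order $1/N$ are familiar from mean-field approximations [13,14]. Here we must also control the unbounded rates and penalties that arise when the cue is depleted, and prove a matching lower bound.

### C. Global convergence of the Keller–Segel system

**Theorem 4.** *Let $\Omega\subset\mathbb R^d$, $d\in\{1,2\}$, be a bounded connected domain with smooth boundary. Let $r$ be smooth and strictly positive on $\overline\Omega$. Take Lipschitz initial data with $\mu_0\ge0$, $\int\mu_0=M>0$ and $\min Z_0>0$.*

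*Then the classical solution of (6) with Neumann boundary conditions exists for all time and converges in $C^2(\overline\Omega)$ to $(c\zeta^2,\zeta)$. Here $(c,\zeta)$ is the positive solution of (7) with the Neumann Laplacian and $c\int\zeta^2=M$. The limiting drift $2a\nabla\log\zeta$ is the unique maximizer of (8) among smooth drifts.*

Neither small mass nor convexity of $\Omega$ is required, so the theorem applies to planar mazes. The proof is in Appendix E.

## IV. Summary and Discussion

We have classified the local couplings that are exactly optimal for a diffusing cue. When the cue is faster than the cells, stability selects the log-inv coupling. This coupling learns the optimum from every initial state, with a loss of order $1/N$ in a finite population.

### A. Scope and extensions

The classification concerns the risk-neutral Kullback–Leibler objective and production that depends on the local values of $r$ and $Z$. Other couplings may be optimal for risk-sensitive agents [3], or for agents whose production depends on the cell density or on neighboring concentrations. This includes the neighbor average in the discrete rules of Ref. [5], which disappears in their continuous limits.

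We used the same Laplacian for the cue and for intrinsic motion. This agrees with Ref. [6], and with Ref. [5] on regular graphs and in the continuum. The necessity statements in Theorem 1 are proved using only cycles, so they do not depend on this choice.

Three questions remain open. We have not estimated the learning time in terms of the size of the maze. We have not proved regularity for (6) in three dimensions, although the Lyapunov identity holds in any dimension. We have also not determined the global dynamics of the discounted couplings, those with $b_2>0$, when $D\le a$.

### B. Implications for collective computation

Without diffusion, the value can be encoded by any invertible function of the concentration, which is why Ref. [5] obtains several equivalent couplings. Diffusion acts linearly on the concentration and so singles out one encoding. The remaining features of the rule are then forced as well: the cue must decay on its own, and it must inhibit its own secretion.

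The last feature separates the log-inv coupling from the autocatalytic production rules of Refs. [5,7]. It gives two relations that can be tested. Secretion per cell should be inversely proportional to the cue concentration, and the steady cell density should be proportional to its square.

## Appendix A: Review of Kullback–Leibler control

For $Y>0$, put $q^Y_{ij}=aY_j/Y_i$. The definition of $\ell$ gives, for every policy $q$,
$$
P_i(q)=\sum_{j\sim i}\ell(q_{ij}|q^Y_{ij})+\sum_{j\sim i}q_{ij}\log\frac{Y_j}{Y_i}-a\frac{\Delta Y_i}{Y_i}.
$$
If $Y$ solves the equation in (2), this becomes
$$
\beta r_i-P_i(q)=\lambda+\rho\log Y_i-\sum_{j\sim i}q_{ij}\log\frac{Y_j}{Y_i}-\sum_{j\sim i}\ell(q_{ij}|q^Y_{ij}).\tag{A1}
$$
The first sum in (A1) is the generator of $q$ applied to $\log Y$.

For $\rho>0$, Dynkin's formula shows that $\beta$ times the objective from $i$ equals $\lambda/\rho+\log Y_i$ minus the expected discounted integral of the last sum. For $\rho=0$, it equals $\lambda$ minus the stationary average of that sum. Every vertex is visited, so $q^Y$ is the unique optimal policy.

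A solution $Y$ always exists. For $\rho=0$, it is a Perron eigenvector. For $\rho>0$, the vector field
$$V\mapsto \Bigl(a\sum_{j\sim i}(e^{V_j-V_i}-1)+\beta r_i-\rho V_i\Bigr)_{i\in\mathcal S}$$
points into the cube $[0,\beta\max r/\rho]^{\mathcal S}$. It therefore has a zero $V$, and we take $Y=e^V$. This proves the characterization (2).

## Appendix B: Derivation of the optimal couplings

### a. Proof of Theorem 1(i)

Suppose that $(S,g)$ is consistent. We construct steady states by prescribing the cue and solving for the reward.

*Step 1: a supply of steady states.* By (C2), there is a steady state with $r\equiv1$. Its density is positive, and summing (1b) gives
$$\sum_i\mu_ig(1,Z_i)=\kappa\sum_iZ_i.$$
If $\kappa>0$, then $g(1,\cdot)$ is positive somewhere. If $\kappa=0$, it has a zero. In both cases there are $z_0,m_0>0$ with $m_0g(1,z_0)=\kappa z_0$.

By the implicit function theorem, the equation
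$$m\,g(R,z)=\kappa z-Dl$$
defines a positive function $R(z,m,l)$ near $(z_0,m_0,0)$. It is strictly decreasing in $l$.

Now take a cycle and any $Z$ close to $z_0$. Let $\mu$ be stationary for the rates $aS(Z_i,Z_j)$ and close to $m_0$. Then $(\mu,Z)$ is a steady state for the reward $r_i=R(Z_i,\mu_i,\Delta Z_i)$, so its policy satisfies (2).

*Step 2: sensing is a ratio.* On the triangle, take $Z=(z_0,z,z')$ with $z,z'$ close to $z_0$. The stationary density of mass $3m_0$ is close to $m_0$ by continuity. Equation (2) gives $S(Z_i,Z_j)=Y_j/Y_i$ for $i\ne j$. Hence
$$S(z,z')=\varphi(z')/\varphi(z),\qquad \varphi=S(z_0,\cdot).$$
By analyticity, this holds for all $z,z'>0$.

The stationary densities are therefore $\mu=c\,\varphi(Z)^2$ with $c>0$. We may take $Y=\varphi(Z)$ in (2), since rescaling $Y$ only changes $\lambda$. In what follows, $c$ is close to $m_0/\varphi(z_0)^2$.

*Step 3: $\varphi$ is affine.* On the 6-cycle, take
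$$Z=(z-\epsilon,\ z,\ z+\epsilon,\ z,\ z,\ z)$$
with $z$ close to $z_0$ and $\epsilon>0$ small. Vertices 2 and 5 have the same $Z$, $\mu$ and $\Delta Z$, and hence the same reward. Equation (2) gives $\Delta Y_2=\Delta Y_5=0$, that is,
$$\varphi(z-\epsilon)+\varphi(z+\epsilon)=2\varphi(z).$$
So $\varphi$ is affine near $z_0$, and by analyticity it is affine everywhere.

Vertices 4 and 5 have the same $Z$ and $\mu$ but different $\Delta Z$, so $r_4\neq r_5$. Since $\beta>0$, Eq. (2) gives $\Delta Y_4\ne0$, and $\varphi$ is not constant. Being positive on $(0,\infty)$, it is a multiple of $z+K$ with $K\ge0$. We rescale it so that $Y=Z+K$ and $\mu=cY^2$, rescaling $c$ accordingly.

*Step 4: the production rule.* Define
$$Q_c(r,z)=c(z+K)g(r,z)-\frac{\kappa z}{z+K}.$$
At a steady state, $Q_c(r_i,Z_i)=-D\Delta Y_i/Y_i$. By (2), on the vertices of that steady state $Q_c$ agrees with a function
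$$
\theta^{-1}\bigl(\beta r-\rho\log(z+K)-\lambda\bigr),\qquad\beta>0,\ \rho\ge0.\tag{B1}
$$

Any four points $(r^k,z^k)$ close to $(1,z_0)$ occur together in one steady state. To see this, define $w^k$ by
$$2D(w^k-z^k)=\kappa z^k-c(z^k+K)^2g(r^k,z^k),$$
and place the four blocks $(w^k,z^k,w^k)$ around a 12-cycle. All these values are close to $z_0$. Step 1 then assigns the reward $r^k$ to the middle vertex of block $k$.

Fix three of the points so that they are affinely independent in the coordinates $(r,\log(z+K))$. They determine the coefficients in (B1). Varying the fourth point shows that $Q_c$ has the form (B1) on an open set, and hence everywhere.

For two nearby values $c\ne c'$, it follows that
$$\frac{Q_c}c-\frac{Q_{c'}}{c'}=\Bigl(\frac1{c'}-\frac1c\Bigr)\Bigl(\kappa-\frac{\kappa K}{z+K}\Bigr)$$
is an affine function of $\log(z+K)$. This forces $\kappa K=0$. Then $\kappa z/(z+K)=\kappa$, and solving for $g$ gives (3).

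*Converse.* Under (3), every steady state has $\mu=cY^2$ with $Y=Z+K$ and $c>0$. Equation (1b) becomes
$$
D\,\frac{\Delta Y_i}{Y_i}+c\,(b_0+b_1r_i-b_2\log Y_i)=\kappa .\tag{B2}
$$
This is (2) with $\beta=\theta cb_1$ and $\rho=\theta cb_2$. ∎

### b. Proof of Theorem 1(ii)

Let the coupling be consistent and stable. It has the form (3). Suppose first that $b_2>0$.

On the 4-cycle, take $Y=(y,sy,y,sy)$ and $\mu=Y^2$, and define $r_i$ by (B2) with $c=1$. For fixed $s>0$ and large $y$, both $r_i$ and $Z_i=Y_i-K$ are positive. We thus obtain a steady state. The diagonal entries of its Jacobian are
$$
\frac{\partial\dot\mu_i}{\partial\mu_i}=-2a-a\frac{\Delta Y_i}{Y_i},
$$
$$
\frac{\partial\dot Z_i}{\partial Z_i}=-2D-\kappa-b_2-Y_i\,g(r_i,Z_i)=-2D-2\kappa-b_2+D\frac{\Delta Y_i}{Y_i}.
$$
The trace is therefore
$$4(D-a)(s+s^{-1}-2)-4(2a+2D+2\kappa+b_2).$$
Since $D>a$, the trace is positive for large $s$. This contradicts stability, so $b_2=0$.

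Summing (1b) at a steady state with $r\equiv r_0$ now gives
$$(b_0+b_1r_0)\sum_i\mu_i/Y_i=\kappa\sum_iZ_i.$$
By (C2), this is possible for every $r_0>0$. That excludes $\kappa=0$. Hence $\kappa>0$, $K=0$ and $b_0\ge0$, which is (4).

Conversely, let $\kappa>0$ and let the coupling be (4). It satisfies (C1) by part (i). Theorem 2 and Proposition 2 below, applied to the reward $b_0+b_1r$, give (C2) and stability. Their proofs do not use Theorem 1. ∎

## Appendix C: Convergence analysis

### a. Boundedness of the dynamics

Let $|\cdot|$ denote the Euclidean norm, and put $\Lambda=\kappa+D\max_i\deg(i)$. We state the estimates in a form that also applies to finite populations.

**Lemma 1.** *There are constants $Z_+,\varepsilon,Q,\delta,\nu>0$ with the following properties. Let $\mu(t)\ge0$ be any piecewise continuous path of mass $M$, and let $Z$ solve (5) with $Z(0)>0$.*

*(a) We have $\dot Z_i\ge-\Lambda Z_i$. The set $\{|Z|\le Z_+\}$ is forward invariant, and it is entered within a time depending only on $|Z(0)|$.*

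*(b) We have $\min_iZ_i(t+s)\ge\varepsilon|Z(t)|$ for $1\le s\le3$.*

*(c) If $|Z(t+3)|<2|Z(t)|$, then all rates $q_{ij}$ lie in $[1/Q,Q]$ during $[t+1,t+3]$.*

*(d) If the rates lie in $[1/Q,Q]$ during $[t+1,t+3]$, then any nonnegative solution of (1a) of mass $M$ on this interval has all entries at least $2\delta$ during $[t+2,t+3]$.*

*(e) If $\min_i\mu_i\ge\delta$ during $[t+2,t+3]$, then $|Z(t+3)|\ge\nu$.*

*Proof.* The first claim in (a) is immediate. The rest of (a) follows from
$$\frac{d}{dt}|Z|^2\le-2\kappa|Z|^2+2M\max r.$$

For (b), we have $Z(t+s)\ge e^{s(D\Delta-\kappa)}Z(t)$ entrywise. This matrix has positive entries because the graph is connected.

Under the hypothesis of (c), part (a) gives $|Z|\le2e^{3\Lambda}|Z(t)|$ on $[t,t+3]$. Together with (b), this bounds all ratios $Z_j/Z_i$.

For (d), compare with the cooperative linear system
$$\dot u_i=Q^{-1}\sum_{j\sim i}u_j-Q\deg(i)\,u_i,$$
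whose fundamental matrix also has positive entries.

For (e), choose $i$ with $r_i>0$ and integrate $\frac d{dt}Z_i^2\ge-2\Lambda Z_i^2+2r_i\delta$. ∎

Part (a) gives global existence for (1a), (5). Parts (c)–(e) give
$$
|Z(t+3)|\ge\min\{2|Z(t)|,\ \nu\}.\tag{C1$'$}
$$
Hence $|Z|$ is eventually bounded away from zero. By (b), so is each $Z_i$. The rates are then bounded above and below, and the argument for (d) bounds each $\mu_i$ away from zero. Every solution thus eventually stays in a compact set on which $\mu$ and $Z$ are positive.

### b. The Lyapunov function

For every $\theta>0$, the function $G$ in (9) satisfies
$$
G(1)=-1,\qquad G'(h)=-\tfrac12h^{-(1+\theta)/2},\qquad G-2hG'=\theta(G+1).
$$
In particular, it is strictly decreasing and strictly convex. Write $G_i=G(h_i)$.

**Proposition 1.** *Along positive solutions,*
$$
\begin{aligned}
\dot F={}&-a\sum_i\sum_{j\sim i}\zeta_iZ_j\bigl[G_j-G_i-G'(h_i)(h_j-h_i)\bigr]\\
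&+\theta c\sum_ir_i\zeta_iZ_i\,(h_i-1)(G_i+1).
\end{aligned}
$$
*Hence $\dot F\le0$, with equality only if $h\equiv1$.*

*Proof.* The partial derivatives of $F$ are
$$
\frac{\partial F}{\partial\mu_i}=\frac{\zeta_iG'(h_i)}{cZ_i},\qquad\frac{\partial F}{\partial Z_i}=\theta\zeta_i(G_i+1).
$$
Using (7) to eliminate $\kappa$, we write the dynamics as
$$
\dot\mu_i=ac\sum_{j\sim i}Z_iZ_j(h_j-h_i),
$$
$$
\zeta_i\dot Z_i=D\sum_{j\sim i}(\zeta_iZ_j-\zeta_jZ_i)+cr_i\zeta_iZ_i(h_i-1).
$$
The motion of the agents contributes
$$a\sum_i\sum_{j\sim i}\zeta_iZ_j\,G'(h_i)(h_j-h_i)$$
to $\dot F$. Since $\theta D=a$, diffusion contributes
$$
a\sum_i\sum_{j\sim i}(G_i+1)(\zeta_iZ_j-\zeta_jZ_i)=a\sum_i\sum_{j\sim i}\zeta_iZ_j(G_i-G_j).
$$
Adding these and the production term gives the identity.

By strict convexity, each square bracket is nonnegative and vanishes only if $h_i=h_j$. By monotonicity, $(h_i-1)(G_i+1)\le0$, with equality only if $h_i=1$. The graph is connected and some $r_i$ is positive, so $\dot F=0$ forces $h\equiv1$. ∎

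**Proposition 2.** *On the subspace of perturbations that preserve mass, all eigenvalues of the Jacobian at $(c\zeta^2,\zeta)$ have negative real part. The one remaining eigenvalue is zero.*

*Proof.* Write $\mu=c\zeta^2(1+m)$, $Z=\zeta(1+z)$ and $y=m-2z$. Define
$$(Lf)_i=\sum_{j\sim i}\frac{\zeta_j}{\zeta_i}(f_i-f_j).$$
This operator is self-adjoint and nonnegative for the inner product with weights $\zeta_i^2$. Its kernel consists of the constants. The linearized equations are
$$\dot m=-aLy,\qquad \dot z=-DLz+cry,$$
and preservation of mass means $(m,1)=0$.

Let $(m,z)$ be an eigenvector with eigenvalue $s$. Eliminating $m$ and $z$ gives
$$(s+DL)(s+aL)y+2scry=0.$$
Taking the inner product with $y$, we obtain
$$
s^2\|y\|^2+s\bigl(y,[(a+D)L+2cr]y\bigr)+aD\|Ly\|^2=0 .
$$
If $y\ne0$, the first two coefficients are positive and the third is nonnegative. Then $\operatorname{Re}s<0$ or $s=0$. If $y=0$, then $m=2z\ne0$ and $sm=0$, so $s=0$.

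It remains to exclude $s=0$. In that case $y$ is constant and $DLz=cry$. Pairing with $1$ gives $y=0$. Then $z$ and $m=2z$ are constant, and $(m,1)=0$ makes them zero. This is a contradiction. The zero eigenvalue of the full Jacobian comes from conservation of mass. ∎

### c. Proof of Theorem 2

By Appendix Ca, Proposition 1 and LaSalle's invariance principle, the $\omega$-limit set of any solution is a nonempty invariant subset of $\{h\equiv1\}$. On that set $\dot\mu=0$. Since $\mu=cZ^2$ there, $\dot Z=0$ as well. Thus $Z$ is a positive solution of (7), so $Z=\zeta$. Proposition 2 makes the convergence exponential.

The function $Y=\zeta$ solves (2) with $\beta=\theta c$, $\rho=0$ and $\lambda=\theta\kappa$. Averaging (A1) gives, for every policy $q$,
$$
\theta\kappa+\langle P(q)\rangle_q-\theta c\,\langle r\rangle_q=\Bigl\langle\sum_{j\sim i}\ell(q_{ij}|q^*_{ij})\Bigr\rangle_q\ge0,
$$
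with equality only for $q=q^*$. This proves both optimality statements, with $J^*=\lambda/\beta=\kappa/c$. ∎

## Appendix D: Finite populations

Let $x=(\mu,Z)$ and $x^*=(c\zeta^2,\zeta)$. Let $\mathcal A$ be the generator of the $N$-agent process. If $f$ is affine in $\mu$, then $\mathcal Af$ is the derivative of $f$ along the mean-field dynamics (1a), (5).

By Lemma 1(a), the process stays in a deterministic compact set on each bounded time interval. Dynkin's formula therefore applies, and after discarding an initial interval we may assume that $|Z|\le Z_+$. The constants $C,C'>0$ below may change from line to line. They do not depend on $N$ or on the initial state.

Take any sequence $T_k\to\infty$. Passing to a subsequence, we write
$$\overline f=\lim_k\frac1{T_k}\int_0^{T_k}\mathbb Ef(x(t))\,dt$$
for the finitely many functions used below. If $f$ is smooth and bounded, then $\overline{\mathcal Af}=0$. Define the loss rate
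$$\mathcal L=\frac1M\sum_i\mu_i\sum_{j\sim i}\ell(q_{ij}|q^*_{ij}).$$
Summing (A1) over the agents shows that $J^*-J_N(T_k)\to\overline{\mathcal L}/\beta$. It suffices to prove that $\overline{\mathcal L}$ is of order $1/N$.

The density $\mu(t)$ satisfies the integral form of (1a) up to a martingale $W$ with jumps of size $O(1/N)$. Suppose that the rates are bounded on a time interval of fixed length. The number of jumps is then dominated by a Poisson variable with mean $O(N)$. The Burkholder–Davis–Gundy inequality gives
$$
\mathbb E\sup|W|^4\le CN^{-2}.\tag{D1}
$$

*Step 1: the cue is rarely depleted.* Start $W$ at time $t+1$, and stop it as soon as a rate lies outside $[1/2Q,2Q]$. On the event $|Z(t+3)|<2|Z(t)|$, it is not stopped before time $t+3$, by Lemma 1(c).

On this event, compare $\mu$ with the solution of (1a) that has the same rates and the same value at time $t+1$. By Gronwall's inequality, they differ by at most $C\sup|W|$. Lemma 1(d), Lemma 1(e) and (D1) then show that inequality (C1$'$) fails with probability at most $CN^{-2}$.

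Put $u(t)=\max\{0,\log(\nu/|Z(t)|)\}$. We always have $u(t+3)\le u(t)+3\Lambda$. When (C1$'$) holds, we have $u(t+3)\le\max\{0,u(t)-\log2\}$. Therefore
$$
\mathbb Eu(t+3)\le\mathbb Eu(t)-(\log2)\,\mathbb P\bigl(|Z(t)|\le\nu/2\bigr)+CN^{-2}.
$$
Integrating over $t$ and using $u\ge0$, we find that the long-run average of $\mathbb P(|Z(t)|\le\nu/2)$ is at most $CN^{-2}$.

*Step 2: concentration near $x^*$.* If $|Z(t)|>\nu/2$, then $x(t+1)$ lies in the compact set
$$\mathcal K=\Bigl\{\mu\ge0,\ \sum_i\mu_i=M,\ \min_i Z_i\ge\varepsilon\nu/2,\ |Z|\le Z_+\Bigr\}.$$
Let $\Phi$ be the mean-field flow. The point $x^*$ is exponentially stable and attracts every point of $\mathcal K$, so it attracts $\mathcal K$ uniformly. Hence there is $\tau>0$ such that
$$|\Phi_\tau(x)-x^*|\le\tfrac12|x-x^*|\qquad(x\in\mathcal K).$$

Started in $\mathcal K$, both the process and the flow remain in a fixed compact convex set for time $\tau$. By (D1) and Gronwall's inequality, the fourth moment of their difference is at most $CN^{-2}$. Using $|v+w|^4\le8|v|^4+8|w|^4$, we see that $e(t)=\mathbb E|x(t)-x^*|^4$ satisfies
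$$
e(t+1+\tau)\le\tfrac12e(t+1)+CN^{-2}+C\,\mathbb P\bigl(|Z(t)|\le\nu/2\bigr).
$$
Averaging over $t$ and using the Cauchy–Schwarz inequality gives
$$
\overline{|x-x^*|^4}\le CN^{-2},\qquad\overline{|x-x^*|^2}\le CN^{-1}.\tag{D2}
$$

*Step 3: the upper bound.* The loss $\mathcal L$ is unbounded, so we subtract a term of the form $\mathcal Af$. The function
$$U=\frac1M\sum_i\mu_i\log\frac{Z_i}{\zeta_i}$$
is bounded above. By Lemma 1(a),
$$
\mathcal L-\mathcal AU=\frac1M\sum_i\mu_i\Bigl[-\frac{\dot Z_i}{Z_i}+\sum_{j\sim i}(q^*_{ij}-q_{ij})\Bigr]\le C .
$$

Choose a smooth function $\chi(Z)\in[0,1]$ that has compact support in $(0,\infty)^{\mathcal S}$ and equals $1$ near $\zeta$. The function $\chi U$ is affine in $\mu$, so $\mathcal A(\chi U)$ is bounded uniformly in $N$. Hence $\mathcal L-\mathcal A((1-\chi)U)$ is bounded above everywhere. Near $x^*$ it equals $\mathcal L$, which is $O(|x-x^*|^2)$. Thus
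$$\mathcal L\le\mathcal A\bigl((1-\chi)U\bigr)+C|x-x^*|^2.$$
Since $(1-\chi)U$ is bounded above, Dynkin's formula and (D2) give $\overline{\mathcal L}\le C/N$.

*Step 4: the lower bound.* Choose neighbors $i\sim j$ with $r_i>0$, and put
$$\xi=\chi(Z)\log(q_{ji}/q^*_{ji}),\qquad p=\mathcal A\xi.$$
The function $p$ is bounded and affine in $\mu$. Consequently $\mathcal Ap$ is independent of $N$ and vanishes at $x^*$. It follows that $|\mathcal Ap|\le C|x-x^*|$, and (D2) gives $\overline{(\mathcal Ap)^2}\le C/N$.

We have
$$
\mathcal A(p^2)=2p\,\mathcal Ap+\Gamma,\qquad\mathcal A(\xi p)=p^2+\xi\,\mathcal Ap,
$$
where $\Gamma\ge0$ is the sum of the squared jumps of $p$, weighted by their rates.

Near $x^*$, we have $p=\dot Z_i/Z_i-\dot Z_j/Z_j$. A jump from $i$ to $j$ changes $p$ by
$$-\frac MN\Bigl(\frac{r_i}{Z_i^2}+\frac{r_j}{Z_j^2}\Bigr),$$
and such jumps occur at rate $N\mu_iq_{ij}/M$. So $\Gamma\ge C'/N$ near $x^*$. By (D2), $\overline\Gamma\ge C'/N$ for large $N$.

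Averaging the two identities and applying the Cauchy–Schwarz inequality gives
$$
\overline\Gamma\le2\bigl(\overline{p^2}\bigr)^{1/2}(C/N)^{1/2},\qquad\overline{p^2}\le\bigl(\overline{\xi^2}\bigr)^{1/2}(C/N)^{1/2}.
$$
Hence $\overline{p^2}\ge C'/N$, and then $\overline{\xi^2}\ge C'/N$.

Finally, $\xi^2\le C\mathcal L$ near $x^*$, and $\xi$ is bounded. Therefore $\xi^2\le C\mathcal L+C|x-x^*|^4$ everywhere. With (D2), this yields $\overline{\mathcal L}\ge C'/N$ for large $N$, which proves Theorem 3. ∎

## Appendix E: Analysis of the continuous model

Standard local theory [15] gives a maximal classical solution, which is smooth and positive for $t>0$. It continues as long as $\|\mu\|_\infty+\|Z\|_{W^{1,k}}$ stays bounded for some $k>2$. The singularity at $Z=0$ does not affect this, because $Z\ge e^{-\kappa t}\min Z_0$.

We shift time so that the data are smooth and positive. Constants may now depend on the data, but not on $t$. As before, $h=\mu/(cZ^2)$, so that
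$$\partial_t\mu=ac\nabla\cdot(Z^2\nabla h).$$

### a. Boundedness

*Step 1: an energy inequality.* Mass is conserved, and
$$\int ZZ_t+D\|\nabla Z\|_2^2+\kappa\|Z\|_2^2=\int r\mu\le C.$$
Hence
$$
\|Z\|_2\le C,\qquad\|\nabla Z\|_2^2\le C(1+\|Z_t\|_2).\tag{E1}
$$

Let $H=\int\mu\log h$, which satisfies $H\ge M-c\|Z\|_2^2\ge-C$. We use a weighted version of the usual Keller–Segel free energy [16]:
$$
E=C_0+H+\int\frac{D|\nabla Z|^2+\kappa Z^2}{r}.
$$
Choose $C_0\geq0$ so that $C_0+H\ge1$. Then $E\ge1$, $H\le E$ and $\|Z\|_{H^1}^2\le CE$.

Put $I=4c\int Z^2|\nabla\sqrt h|^2$ and $\mathcal D=I+\|Z_t\|_2^2$. Integration by parts gives $\dot H=-aI-2\int\mu Z_t/Z$, and then
$$
\dot E=-aI-2\int\frac{Z_t^2}r-2D\int Z_t\,\nabla Z\cdot\nabla\frac1r\le C-\frac{\mathcal D}C.\tag{E2}
$$
The last step uses (E1) and Young's inequality.

*Step 2: a lower bound on the cue.* The Trudinger–Moser inequality gives $\log\int e^{2Z}\le C(1+\|Z\|_{H^1}^2)$ for $d\le2$. Applying Jensen's inequality to $\log(e^Z/h)$ under the measure $\mu/M$, we obtain
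$$
\int\mu Z\le H+M\log\Bigl(\frac cM\int Z^2e^Z\Bigr)\le CE .
$$
By the Cauchy–Schwarz inequality,
$$\int\frac{r\mu}Z\ge\frac{M^2\min r}{\int\mu Z}\ge\frac1{CE}.$$
The Neumann heat kernel has a positive lower bound for times in $[1,2]$. Duhamel's formula for $t\ge2$, and the bound $Z\ge e^{-2\kappa}\min Z_0$ for $t\le2$, give
$$
\min Z(t)\ge\frac1{C\max_{s\le t}E(s)}.\tag{E3}
$$

*Step 3: the energy is bounded.* Consider a time $t>0$ at which $E$ equals its running maximum. Then $\dot E\ge0$, so $\mathcal D\le C$ by (E2). Equation (E1) gives $\|Z\|_{H^1}\le C$, and (E3) gives $\|\sqrt h\|_{H^1}\le CE$. By the Jensen, Hölder and Sobolev inequalities,
$$
H\le M\log\Bigl(\frac cM\int Z^2h^2\Bigr)\le M\log\Bigl(\frac cM\|Z\|_6^2\,\|\sqrt h\|_6^4\Bigr)\le C+4M\log E .
$$
Thus $E\le C+4M\log E$ at all such times, and so $E$ is bounded. Equations (E2) and (E3) now yield
$$
Z\ge1/C,\qquad\|Z\|_{H^1}\le C,\qquad\int_t^{t+1}\mathcal D\le C,\tag{E4}
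$$
where the integral is restricted to the interval of existence.

*Step 4: the density is bounded in $L^2$.* We use the inequalities
$$\|f\|_4^2\le C\|f\|_2\|f\|_{H^1},\qquad \|f\|_2\le C\|f\|_{W^{1,1}},$$
which hold for $d\le2$. By (E4), $\|\sqrt h\|_2\le C$ and $\|\nabla\sqrt h\|_2^2\le C\mathcal D$. Hence $\|h\|_2^2\le C(1+\mathcal D)$, and
$$
\|hZ\|_2\le C\|h\|_2\|Z\|_{H^1}+C\|\sqrt h\|_2\|Z\nabla\sqrt h\|_2\le C(1+\mathcal D)^{1/2}.
$$
Elliptic regularity for $D\nabla^2Z=Z_t+\kappa Z-crhZ$ gives $\|Z\|_{H^2}^2\le C(1+\mathcal D)$. It follows that
$$
\|\nabla Z\|_4^4\le C(1+\mathcal D),\qquad\|\mu\|_2\le c\|Z\|_\infty\|hZ\|_2\le C(1+\mathcal D).
$$

Testing the density equation with $\mu$, we find
$$
\frac d{dt}\|\mu\|_2^2\le-2a\|\nabla\mu\|_2^2+C\|\mu\|_{H^1}^{3/2}\|\mu\|_2^{1/2}\|\nabla Z\|_4\le C(1+\mathcal D)\|\mu\|_2^2 .
$$
By (E4), every unit time interval contains a time at which $\mathcal D\le C$, and hence $\|\mu\|_2\le C$. Gronwall's inequality then bounds $\|\mu\|_2$ uniformly in time.

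*Step 5: regularity.* For $t\le1$ and $1<k\le k'\le\infty$, the operators $\nabla e^{t\nabla^2}$ and $e^{t\nabla^2}\nabla\cdot$ map $L^k$ to $L^{k'}$ with norm at most $Ct^{-\frac12-\frac d2(\frac1k-\frac1{k'})}$ [17, Lemma 1.3].

The source $r\mu/Z$ is bounded in $L^2$. Duhamel's formula on unit time intervals therefore bounds, in turn, $Z$ in $W^{1,20}$, $\mu$ in $L^8$, and $\mu$ in $L^\infty$. The solution is thus global. Parabolic Hölder and Schauder estimates [18] bound $(\mu,Z)$ in $C^{2+\alpha,1+\alpha/2}(\overline\Omega\times[t,t+1])$ for some $\alpha>0$, uniformly for $t\ge1$.

### b. Convergence and optimality

Time shifts of the solution converge, along subsequences, to classical solutions defined for all $t\in\mathbb R$. These limits have mass $M$, so their densities are positive by the strong maximum principle. Hence $\mu$ is eventually bounded away from zero, and $F=\int\zeta ZG(h)$ is bounded.

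Differentiate $F$ as in Proposition 1. The motion of the agents contributes
$$-a\int\zeta ZG''(h)|\nabla h|^2-a\int\nabla G(h)\cdot(Z\nabla\zeta-\zeta\nabla Z).$$
Diffusion contributes the opposite of the second term. Therefore
$$
\dot F=-a\int\zeta ZG''(h)|\nabla h|^2+\theta c\int r\zeta Z(h-1)\bigl(G(h)+1\bigr)\le0 .
$$
On each limiting solution $F$ is constant, so $h\equiv1$. As in Appendix Cc, that solution equals $(c\zeta^2,\zeta)$. This proves convergence in $C^2(\overline\Omega)$.

Finally, put $V=\log\zeta$. It satisfies the Neumann condition and
$$a\nabla^2V+a|\nabla V|^2=\theta\kappa-\theta cr.$$
For any smooth drift $v$, stationarity gives $\langle a\nabla^2V+v\cdot\nabla V\rangle_v=0$. Hence
$$
\theta\kappa+\Bigl\langle\frac{|v|^2}{4a}\Bigr\rangle_v-\theta c\,\langle r\rangle_v=\frac1{4a}\bigl\langle|v-2a\nabla V|^2\bigr\rangle_v .
$$
The stationary density is positive, so the right-hand side vanishes only for $v=2a\nabla\log\zeta$. This proves Theorem 4. ∎

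## References

[1] L. Tweedy *et al.*, Science **369**, eaay9792 (2020).

[2] T. Lämmermann *et al.*, Nature **498**, 371 (2013).

[3] A. Pezzotta, M. Adorisio, and A. Celani, Phys. Rev. E **98**, 042401 (2018).

[4] E. F. Keller and L. A. Segel, J. Theor. Biol. **30**, 225 (1971).

[5] M. Kato and T. J. Kobayashi, *Optimality theory of stigmergic collective information processing by chemotactic cells*, PRX Life **3**, 043005 (2025). Our comparisons refer to arXiv:2407.15298.

[6] M. Kato and T. J. Kobayashi, *Chemotactic aggregation as cue-mediated adaptation toward Nash equilibrium in a spatial patterning game*, arXiv:2611.24705.

[7] Manoj N H and S. Ganga Prasath, *Emergent stigmergy and pheromone-guided decisions in a foraging collective*, arXiv:2611.02997.

[8] M. Winkler and T. Yokota, Nonlinear Anal. **170**, 123 (2018).

[9] E. Todorov, Proc. Natl. Acad. Sci. USA **106**, 11478 (2009).

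[10] M. Winkler, Math. Methods Appl. Sci. **34**, 176 (2011).

[11] J. Lankeit and M. Winkler, Nonlinear Differ. Equ. Appl. **24**, 49 (2017).

[12] P. Michel, S. Mischler, and B. Perthame, J. Math. Pures Appl. **84**, 1235 (2005).

[13] T. G. Kurtz, J. Appl. Probab. **7**, 49 (1970).

[14] N. Gast, Proc. ACM Meas. Anal. Comput. Syst. **1**, 17 (2017).

[15] N. Bellomo, A. Bellouquid, Y. Tao, and M. Winkler, Math. Models Methods Appl. Sci. **25**, 1663 (2015).

[16] T. Nagai, T. Senba, and K. Yoshida, Funkcial. Ekvac. **40**, 411 (1997).

[17] M. Winkler, J. Differential Equations **248**, 2889 (2010).

[18] G. M. Lieberman, *Second Order Parabolic Differential Equations* (World Scientific, 1996).
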